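# Signed Reachability Sketches: Timed Influence Oracles in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The *timed influence* of a seed set is the expected number of nodes that it reaches by a deadline. An *influence oracle* keeps a short sketch for each node and estimates the influence of a set from the sketches of its members. Cohen, Delling, Pajor, and Werneck built such oracles in nearly linear time for diffusion given as a list of propagation instances.

When diffusion is given by a probabilistic model, rare cascades can carry much of a node's influence. A small relative error can then require $\Omega(n)$ sampled instances, even for two steps of Independent Cascade. For a model with $n$ nodes and size $m$, the best previous construction we know takes $\tilde O(nm)$ time.

We give a construction that takes $m^{1+o(1)}\epsilon^{-2}$ time for deadlines up to $m^{o(1)}$. Its sketches have size $m^{o(1)}\epsilon^{-2}$ and answer a query for any seed set and deadline with relative error $\epsilon$. It applies to every explicitly given triggering model with arbitrary discrete delays, including step-limited Independent Cascade and Linear Threshold. The main idea is to write a reverse search as a *signed* sum of searches that skip frequently reached nodes. These searches are cheap enough to repeat until they see the rare cascades.

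## 1 Introduction

A product launch, a rumor, or an outbreak is often judged by how far it spreads in a given time. The classical diffusion models are Independent Cascade (IC), Linear Threshold (LT), and the triggering models that contain both [11]. They have therefore been extended with step limits and random transmission delays [2, 6]. In each of them, a random *propagation instance* is drawn, and a seed set activates the nodes within a given distance of it.

An *influence query* asks for the expected number of activated nodes. Cohen, Delling, Pajor, and Werneck [4] introduced oracles that answer such queries from per-node sketches, building on Cohen's size estimation framework [3]. Their preprocessing is nearly linear in the total size of $\ell$ given instances, and the answer approximates the average over those instances. They also defined sketches for an IC model itself, as the limit $\ell\to\infty$. Their experiments led them to recommend these sketches, but they gave no fast construction for them. They named timed influence as the next problem, and later treated it for lists of instances [5].

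Passing from instances to the model is expensive. Suppose that $v$ has an edge of probability $1/n$ to a hub that always activates $n$ other nodes. Half of the influence of $v$ comes from an event that $o(n)$ instances are unlikely to contain. Drawing $\tilde O(n\epsilon^{-2})$ instances, or that many reverse searches from random nodes [1], does give relative error $\epsilon$. The cost is $\tilde O(nm\epsilon^{-2})$. The pruning rule of [3, 4] does not remove this cost. Within one instance, a node that reaches a node with a full sketch has a full sketch too. Across instances, a weak node may depend on rare paths through the most influential part of the network.

Later work obtains speed by weakening the error guarantee. Sadeh, Cohen, and Kaplan [13] show that $\tilde O(D\epsilon^{-2})$ instances suffice for $D$-step diffusion, if the error may be $\epsilon$ times the *largest* influence of a single node. They also show that relative error needs $\Omega(n\epsilon^{-2})$ instances. The sample bound of Du et al. [6] for continuous time depends on the variance of the cascade size. Influence *maximization* now has almost-linear and nearly linear algorithms [14, 15, 17], but maximization does not require an estimate for weak nodes.

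The closest algorithmic work is the approximation scheme of Feng, Fu, and Guo [7] for two-terminal reliability. It takes $\tilde O(nm\epsilon^{-2})$ time, and reaches rare nodes by restarting depth-first searches from saved states. This uses the fact that reachability can be explored in any order, visiting each node once. A deadline removes that freedom. A depth-first search may find a node by a long path and later by a short one, when the randomness at the node has already been exposed.

**Contributions.** We construct relative-error oracles for timed influence directly from the model. For deadlines up to $D$, the expected preprocessing time is $\tilde O(m\Gamma\epsilon^{-2})$ and each sketch has expected size $\tilde O(\Gamma\epsilon^{-2})$, where

$$\Gamma=J^5\,2^{3\sqrt{\log_2(2n)\,\log_2 J}},\qquad J=O\big(D\log(m/\epsilon)\big). \tag{1}$$

If $D=m^{o(1)}$ and $\epsilon\ge 1/m$, then $\Gamma=m^{o(1)}$. The precise statement is Theorem 5.1. In particular, we estimate the influence of *all* nodes, at *all* these deadlines, in almost linear total time. To our knowledge, no subquadratic bound was known even for step-limited IC with logarithmically many steps.

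No assumption is made on the shape of the delay distributions, and the edges entering a node may be correlated arbitrarily. Section 5.3 extends the result to decay functions, mixtures of models, and continuous delays.

Our sketches, defined in Section 3, are lists of reverse searches with signs. The searches run in breadth-first order, so no node is expanded twice. A search at level $j$ ignores nodes that are reached with probability much larger than $K^{-j}$, for a parameter $K$. This makes it cheap but loses paths. Section 4 recovers the lost paths exactly, as differences between pairs of searches. It then bounds each difference by an inequality for relaying a cascade through an influential set.

Replicating a simulation as it approaches a rare event is the classical splitting method [9, 16], also used in [7]. Telescoping differences of coupled simulations are familiar from multilevel Monte Carlo [8]. Our relay inequality is a directed, time-bounded relative of the Kozma–Nitzan inequality [12], which was proved for undirected graphs in 2026 (see [10]). It loses a factor of the deadline, as does the variance bound of [13]. We prove it from scratch.

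The result has one main limitation. For $D=n^{\beta}$ and polynomial $m$, the overhead $\Gamma$ is $n^{O(\sqrt\beta)+o(1)}$, so we do not obtain almost linear time for polynomially long deadlines. The bounds are asymptotic, and we report no experiments.

## 2 Model

A *timed instance* is a directed multigraph on a set $V$ of $n\ge2$ nodes, with a delay on each edge. We write $d(S,v)$ for the least total delay of a path from a node of $S$ to $v$.

A *timed triggering model* consists of independent *groups*. A group has a head node and a list of *scenarios* with probabilities that sum to one. A scenario is a set of edges into the head, each with a delay in $\{1,\dots,D\}$. Every group draws one scenario, and the instance is the union of the drawn scenarios. The size $m$ is $n$, plus the number of scenarios, plus the total number of edges in them. For $0\le T\le D$, the influence of a nonempty set $S\subseteq V$ is

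$$\mathsf{Inf}_T(S)=\mathsf E\,\big|\{v: d(S,v)\le T\}\big|\ \ge 1 .$$

The standard models are special cases:

- Step-limited IC has one group per edge, with two scenarios.
- Independent delays with arbitrary distributions need one group per edge, with $D+1$ scenarios. The empty scenario stands for failure or a delay above $D$.
- LT has one group per node, whose scenarios are its single incoming edges and the empty set [11].

We count arithmetic operations, random bits, and expected hash table operations at unit cost. Queries are chosen independently of the randomness in the sketches.

### 2.1 Coin Networks

It is convenient to work with fair coins and unit delays. A *coin network* is a directed graph with a root $r$ and two kinds of nodes. All edges into a *plain* node are live. A *coin node* has exactly two incoming edges, from distinct nodes, and an independent fair coin makes exactly one of them live. Distances count live edges. The size $N$ is the number of nodes and edges. We write

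$$\theta(S,t)=\Pr[d(S,r)\le t].$$

**Lemma 2.1.** *Given a timed triggering model and $0<\epsilon\le 1/2$, we can construct a coin network containing $V$, an integer $n'\in[n,2n)$, and times $t_0<\dots<t_D=H$ with $H=O(D\log(m/\epsilon))$. The size $N$ and the construction time are $O(mH^2)$. For every nonempty $S\subseteq V$ and every $T$,*

$$\theta(S,t_T)\ge 1/n',\qquad |n'\theta(S,t_T)-\mathsf{Inf}_T(S)|\le\tfrac{\epsilon}{4}\,\mathsf{Inf}_T(S).$$

*Proof.* Let $b=\lceil\log_2(4nm/\epsilon)\rceil$. Lay out the scenarios of each group as consecutive intervals of $[0,1)$, and round the endpoints down to multiples of $2^{-b}$. Couple the old and new models by using the same uniform number for each group. Their instances differ with probability at most $m2^{-b}\le\epsilon/(4n)$. Every influence therefore changes by at most $\epsilon/4\le(\epsilon/4)\mathsf{Inf}_T(S)$.

For each group, bisect $[0,1)$ recursively, stopping at intervals that belong to one scenario. The resulting tree has depth at most $b$ and $O(b)$ vertices per scenario. Direct its edges toward the top, make its internal vertices coin nodes, and add an edge from the top to the head of the group.

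Give each scenario a node $z$. Join $z$ to each of the scenario's leaves, at depth $i$ say, by a path of $b+1-i$ edges. Replace each edge of the scenario, with tail $u$ and delay $w$, by a path of $w(b+3)-(b+2)$ edges from $u$ to $z$. All of these nodes, and all nodes of $V$, are plain.

The coins select one leaf, and hence one scenario, with the rounded probability. Only that scenario's node has a live path to the head through the tree, and the path has $b+2$ edges. Distances within $V$ are thus those of the rounded model multiplied by $b+3$.

Finally, let $a=\lceil\log_2 n\rceil$ and $n'=2^a$. Add a complete binary tree of coin nodes of depth $a$, directed toward its top $r$. Its leaves are the nodes of $V$ and $n'-n$ dummy nodes, and it selects a uniform leaf. With $t_T=a+(b+3)T$, the value $n'\theta(S,t_T)$ is exactly the influence in the rounded model, which is at least one. The total size is $O(m(b^2+Db))$. ∎

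## 3 Signed Reachability Sketches

Fix a coin network, a horizon $H\ge1$, and an integer $K\ge2$. Put $J=2H+1$.

### 3.1 Filters

A sequence of *filters* $Z_0,\dots,Z_L$ gives a set of nodes $Z_j(s)$ for every level $j$ and time $0\le s\le H$. The set $Z_0(s)$ contains all nodes, and filters shrink with both time and level:

$$Z_j(s+1)\subseteq Z_j(s),\qquad Z_{j+1}(s)\subseteq Z_j(s). \tag{2}$$

The filters are *calibrated* if, for all $j$, $s$, and $x$,

$$x\in Z_j(s)\ \Rightarrow\ \theta(x,s)\le 2K^{-j},\qquad x\notin Z_j(s)\ \Rightarrow\ \theta(x,s)\ge \tfrac12K^{-j}. \tag{3}$$

Section 5.2 shows how to compute calibrated filters. A query $(S,t)$, with $t\le H$, is *admissible* if $S\subseteq Z_L(t)$.

### 3.2 Filtered Searches

A *state* $\sigma=(s,R,F)$ consists of a time, a set $R$ of reached nodes, and a frontier $F\subseteq R$. We use two operations. The first forgets the nodes outside a filter:

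$$\mathsf{cut}_j(s,R,F)=\big(s,\ R\cap Z_j(s),\ F\cap Z_j(s)\big).$$

The second flips a fresh coin for each coin node in $F$. With $P$ the set of tails of the live edges into $F$, it returns

$$\mathsf{step}_j(s,R,F)=\mathsf{cut}_j\big(s+1,\ R\cup P,\ P\setminus R\big).$$

Repeating $\mathsf{step}_0$ from $(0,\{r\},\{r\})$ is an ordinary reverse breadth-first search in a random instance.

### 3.3 Sketches and Estimator

The algorithm of Section 4 starts $k$ independent searches at level $0$ and splits them recursively. Each search at level $L$ has an identifier and a sign. The *signed reachability sketch* $X_x$ of a node $x$ has an entry for every level-$L$ search that reaches $x$. The entry holds the identifier, the sign, and the first time at which $x$ is in the reached set of that search.

For a query $(S,t)$, let $I(S,t)$ be the set of identifiers that occur with time at most $t$ in some $X_x$ with $x\in S$. Our estimator is the signed size of this union:

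$$\hat\theta(S,t)=\frac1{kK^L}\sum_{i\in I(S,t)}\mathsf{sign}(i). \tag{4}$$

## 4 SPLIT: Sketching by Signed Splitting

Consider a search at level $j<L$ with successive states $\sigma_s$. At each time we form two states for the next level:

$$\sigma_s^+=\mathsf{cut}_{j+1}(\sigma_s),\qquad \sigma_s^-=\mathsf{step}_{j+1}(\sigma_{s-1}^+).$$

The step that defines $\sigma_s^-$ uses the *same coin outcomes* as the step from $\sigma_{s-1}$ to $\sigma_s$. The two states differ only in the nodes that have just entered the finer filter from outside it. We estimate the value of these nodes by continuing both states and subtracting. Our bound on the cost of a search drops by a factor of $K$ per level, so we can afford $K$ repetitions of each continuation.

```
Algorithm 1: SPLIT

repeat k times:  Search(0, (0,{r},{r}), +1)

Search(j, σ_a, sign):                      // σ_a has time a
    for s = a+1, ..., H:
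        σ_s ← step_j(σ_{s-1})
        if j < L:
            σ_s^- ← step_{j+1}(cut_{j+1}(σ_{s-1})), with the same coins
    if j = L:
        take a new identifier i
        for each node x in the reached set of some σ_s:
            append (i, sign, least such s) to X_x
    else repeat K times, with fresh randomness in every call:
        for s = a, ..., H:     Search(j+1, cut_{j+1}(σ_s),  sign)
        for s = a+1, ..., H:   Search(j+1, σ_s^-,          -sign)
```

We call $\sigma_a$ the *birth state* of a call. A call has at most $KJ$ children. The shape of the recursion tree, including all birth times, does not depend on the coins.

**Theorem 4.1.** *Suppose that the filters are calibrated and $K^L\le 2N$. Then SPLIT runs in expected time $O(kJ^{L+1}N)$, and each sketch has expected size at most $2kJ^L$. For every admissible query $(S,t)$, with $\theta=\theta(S,t)$,*

$$\mathsf E\,\hat\theta(S,t)=\theta,\qquad \mathsf{Var}\,\hat\theta(S,t)\le\frac{2KJ^{L+2}}{k}\,\theta\,\big(\theta+K^{-L-1}\big).$$

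### 4.1 Algorithm Analysis

#### 4.1.1 Correctness

We first show that no search reaches a set more often than an unfiltered search does.

**Lemma 4.2.** *Fix a position in the recursion tree and a time $s$ no earlier than its birth. The reached set $R_s$ of that call satisfies $\Pr[A\cap R_s\ne\emptyset]\le\theta(A,s)$ for every set $A$.*

*Proof.* Follow the line of descent from the root. The state is obtained by a fixed sequence of cuts and steps whose times and levels never decrease. For a child born from $\sigma_{s'}^-$, this sequence follows the parent up to time $s'-1$, then cuts, then steps. The coins of every step are independent of the earlier part of the sequence.

A node enters the frontier only if it is not in the reached set. It leaves the reached set only when a filter excludes it, and by (2) all later filters exclude it too. Each coin is therefore flipped at most once along the sequence. We may regard the coins as read from one instance drawn in advance. By induction on $s$, every node of $R_s$ has distance at most $s$ to $r$ in that instance. ∎

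Fix an admissible query $(S,t)$. For a state $\sigma$ of time $s\le t$, let $W_j(\sigma)$ be the probability that $t-s$ applications of $\mathsf{step}_j$ give a reached set that meets $S$. For a call at level $j<L$ born at time $a\le t$, define

$$\Delta_s=W_{j+1}(\sigma_s^+)-W_{j+1}(\sigma_s^-),\qquad M=W_{j+1}(\sigma_a^+)+\sum_{s=a+1}^{t}\Delta_s. \tag{5}$$

**Lemma 4.3.** $\mathsf E[M\mid\sigma_a]=W_j(\sigma_a)$.

*Proof.* Given the run up to time $s-1$, the state $\sigma_s^-$ is one level-$(j+1)$ step from $\sigma_{s-1}^+$. Hence the conditional expectation of $W_{j+1}(\sigma_s^-)$ is $W_{j+1}(\sigma_{s-1}^+)$. The sum in (5) telescopes in expectation, which gives

$$\mathsf E[M\mid\sigma_a]=\mathsf E[W_{j+1}(\sigma_t^+)\mid\sigma_a]=\Pr[S\cap R_t\cap Z_{j+1}(t)\neq\emptyset\mid\sigma_a].$$

Admissibility gives $S\subseteq Z_{j+1}(t)$, so this probability is $W_j(\sigma_a)$. ∎

We assign a value $Y$ to every call.

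- A call born after time $t$ has value zero.
- Any other call at level $L$ has value one if $S\cap R_t\ne\emptyset$, and zero otherwise.
- Any other call has value $1/K$ times the sum of its children's values, where the children born from a state $\sigma^-_s$ are subtracted.

A node of $S$ that is reached by time $t$ stays in the reached set until time $t$, because $S\subseteq Z_L(t)$. Thus (4) is the average of the values of the $k$ roots.

We claim that $\mathsf E[Y\mid\sigma_a]=W_j(\sigma_a)$ for every level-$j$ call with $a\le t$. At level $L$ this is the definition of $W_L$. Suppose it holds at level $j+1$. Then the expectation of $Y$, given the call's own run, is $M$, and Lemma 4.3 proves the claim at level $j$. For a root, $W_0(\sigma_0)=\theta$. The estimator is therefore unbiased.

#### 4.1.2 Running Time

We charge the reading of a birth state to the child. A call then costs

$$O\Big(H+\sum_s\sum_{x\in R_s}\big(1+\mathrm{indeg}(x)\big)\Big),$$

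excluding recursion. At level $j$ we have $R_s\subseteq Z_j(s)$. By Lemma 4.2 and (3), each node belongs to $R_s$ with probability at most $2K^{-j}$. Since $K^j\le 2N$, the expected cost of the call is $O(HNK^{-j})$. There are at most $k(KJ)^j$ calls at level $j$. Summing over the levels gives $O(kJ^{L+1}N)$.

For the sketch size, let $s$ be the last time at which $x\in Z_L(s)$. If there is none, the sketch is empty. A level-$L$ call that ever reaches $x$ has $x\in R_s$, which has probability at most $2K^{-L}$. Hence $\mathsf E|X_x|\le 2kJ^L$.

If the filters are not calibrated, the trivial bounds on time and size exceed these by a factor of $O(K^L)$.

#### 4.1.3 Approximation Quality

The estimator is useful because each $\Delta_s$ is small for *every* outcome of the run. This follows from two facts about coin networks.

**Lemma 4.4.** *For every edge $(x,y)$, we have $\theta(x,s+1)\ge\theta(y,s)/2$.*

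*Proof.* A shortest path from $y$ uses no edge into $y$. The event $d(y,r)\le s$ is therefore independent of whether $(x,y)$ is live. That edge is live with probability at least $1/2$. ∎

**Lemma 4.5 (Relay inequality).** *Let $s\le t$, and suppose that $\theta(u,s)\ge\eta>0$ for every $u\in U$. Then, for every set $S$,*

$$\Pr[d(S,U)\le t-s]\le (t-s+1)\,\frac{\theta(S,t)}{\eta}.$$

*Proof.* Draw two independent instances $\omega$ and $\omega'$. Let $A_i$ be the set of nodes within distance $i$ of $S$ in $\omega$, with $A_{-1}=\emptyset$. Let $Q_i$ be the set of coin nodes that have an in-neighbor in $A_{i-1}$. Define the hybrid $\omega^i$ to take the coins of $Q_i$ from $\omega$ and all other coins from $\omega'$.

A forward breadth-first search determines $A_0,\dots,A_i$ by adaptively reading exactly the coins of $Q_i$. The unread coins remain independent and fair. So $\omega^i$ is distributed as an instance, and it has the same sets $A_0,\dots,A_i$ as $\omega$.

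Suppose that $A_{t-s}$ meets $U$, and let $u$ be the first node of the intersection in a fixed order. Given $\omega$, with probability at least $\eta$ the instance $\omega'$ contains a path $\pi$ from $u$ to $r$ with at most $s$ edges. Let $x$ be the last node of $\pi$ in $A_{t-s}$, and let $i$ be its distance from $S$ in $\omega$.

We show that the part of $\pi$ after $x$ is live in $\omega^i$. Take an edge $(y',y)$ of this part. If $y\notin Q_i$, the edge is live because it is live in $\omega'$. Otherwise $y$ has an in-neighbor $z\in A_{i-1}$. We have $z\ne y'$, because $y'$ is either $x$ or lies outside $A_{t-s}$. Also $y\notin A_i$, so $(z,y)$ is not live in $\omega$. The coin of $y$ in $\omega$ therefore selects its other edge, $(y',y)$.

It follows that $d(S,r)\le i+s\le t$ in $\omega^i$. A union bound over $i=0,\dots,t-s$ gives

$$\eta\Pr[d(S,U)\le t-s]\le(t-s+1)\,\theta(S,t). \qquad ∎$$

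**Lemma 4.6.** *For a call at level $j<L$ and $a<s\le t$, we always have $|\Delta_s|\le 4(H+1)K^{j+1}\theta$. Moreover, $\mathsf E|\Delta_s|\le2\theta$.*

*Proof.* Write $\sigma_{s-1}=(s-1,R,F)$. Let $P$ be the set of tails of the live edges into $F$. Let $P^-\subseteq P$ be the set of tails of the live edges into $F\cap Z_{j+1}(s-1)$. By (2), the frontiers of $\sigma_s^+$ and $\sigma_s^-$ are

$$F^+=(P\setminus R)\cap Z_{j+1}(s),\qquad F^-=(P^-\setminus R)\cap Z_{j+1}(s).$$

Their reached sets are $(R\cap Z_{j+1}(s))\cup F^{\pm}$. So the two states agree outside $U=F^+\setminus F^-$.

Every $u\in U$ has an edge to a node outside $Z_{j+1}(s-1)$. By (3) and Lemma 4.4,

$$\theta(u,s)\ge \tfrac14K^{-j-1}. \tag{6}$$

Now continue both states at level $j+1$. Each continuation flips a coin at most once, so both can read their coins from the same fresh instance. In that instance let

$$B_i=\{x:d(S,x)\le t-s-i\}.$$

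Suppose that $d(S,U)>t-s$. We claim that after $i$ steps the two reached sets agree on $B_i$, and so do the two frontiers.

For $i=0$, this holds because $U\cap B_0=\emptyset$. For the inductive step, take $x\in B_{i+1}$. Its status after the next step is determined by the filter, its own current status, and whether the heads of its live outgoing edges are in the frontier. Both $x$ and those heads lie in $B_i$, which proves the claim.

Since $B_{t-s}=S$, the two continuations give the same answer. Hence $|\Delta_s|\le\Pr[d(S,U)\le t-s]$, where $U$ is fixed and the probability is over the fresh instance. The first bound follows from (6) and Lemma 4.5.

For the second bound, $\mathsf E\,W_{j+1}(\sigma_s^\pm)$ is the probability that a child born from $\sigma_s^\pm$ has $S\cap R_t\ne\emptyset$. By Lemma 4.2 this is at most $\theta$. ∎

We can now finish the proof of Theorem 4.1. Let $v_j$ be the maximum, over positions at level $j$, of $\mathsf E\,\mathsf{Var}(Y\mid\text{birth state})$. At level $L$ the value is an indicator, so Lemma 4.2 gives $v_L\le\theta$.

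For $j<L$, the first term of $M$ is determined by the birth state. Lemma 4.6 gives

$$\mathsf E\,\mathsf{Var}(M\mid\sigma_a)\le\mathsf E\Big(\sum_s\Delta_s\Big)^2\le\big(4H(H+1)K^{j+1}\theta\big)(2H\theta)\le J^3K^{j+1}\theta^2.$$

Given the run of a call, its at most $KJ$ children are independent, and each has weight $\pm1/K$. By the law of total variance,

$$v_j\le J^3K^{j+1}\theta^2+\frac JK\,v_{j+1}.$$

Unrolling this recurrence and using $J\ge3$,

$$v_0\le KJ^3\theta^2\sum_{j<L}J^j+\Big(\frac JK\Big)^L\theta\le 2KJ^{L+2}\,\theta\,(\theta+K^{-L-1}).$$

The variance of (4) is $v_0/k$. ∎

### 4.2 Confidence

For $0<\gamma<1$, take $k=\lceil 8KJ^{L+2}\gamma^{-2}\rceil$. Chebyshev's inequality shows that, with probability at least $3/4$,

$$|\hat\theta(S,t)-\theta(S,t)|\le\gamma\big(\theta(S,t)+K^{-L-1}\big). \tag{7}$$

The median of $O(\log(1/\rho))$ independent repetitions satisfies (7) with probability at least $1-\rho$. We call such a collection a *level-$L$ table with parameters $(\gamma,\rho)$*. By Theorem 4.1, its expected construction time and its expected size per node are, respectively,

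$$O\big(KJ^{2L+3}N\gamma^{-2}\log(1/\rho)\big)\qquad\text{and}\qquad O\big(KJ^{2L+2}\gamma^{-2}\log(1/\rho)\big). \tag{8}$$

## 5 Influence Oracles

We now remove the assumption that filters are given, and return to the original model.

**Theorem 5.1.** *Let a timed triggering model have $n$ nodes, size $m$, and maximum deadline $D$. Let $0<\epsilon,\delta\le1/2$, and let $\Gamma$ and $J$ be as in (1). In expected time*

$$O\big(m\,\Gamma\,\epsilon^{-2}\log(mJ/\delta)\big)$$

*we can compute, for each node, a sketch of expected size $O(\Gamma\epsilon^{-2}\log(1/\delta))$. For every nonempty $S\subseteq V$ and every $T\le D$, the sketches of the nodes in $S$ give an estimate that lies in $(1\pm\epsilon)\mathsf{Inf}_T(S)$ with probability at least $1-\delta$. The expected query time is $O(|S|\,\Gamma\,\epsilon^{-2}\log(1/\delta))$.*

Taking $\delta=1/\mathrm{poly}(nD)$ makes the estimates for all single nodes and all deadlines correct simultaneously, with high probability.

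To prove the theorem, apply Lemma 2.1 and put $J=2H+1$. Set

$$K=2^{\lceil\sqrt{\log_2(2n)\log_2J}\,\rceil},$$

and let $L^*$ be the largest integer with $K^{L^*}<n'$. Then

$$K^{L^*}\le2N,\qquad K^{-L^*-1}\le 1/n',\qquad KJ^{2L^*+5}\le2\Gamma. \tag{9}$$

The last inequality holds because $L^*\log_2J\le\sqrt{\log_2(2n)\log_2J}$.

### 5.1 Influence Estimation from Sketches

Suppose that $Z_0,\dots,Z_{L^*}$ are calibrated. For every $L\le L^*$, build a level-$L$ table with parameters $(\epsilon/8,\delta/2)$, using randomness independent of the filters. The sketch of $v\in V$ consists of its lists in these tables. For each deadline $T$, it also stores the largest level $L$ with $v\in Z_L(t_T)$.

To answer a query $(S,T)$, take the minimum $L$ of the stored levels over $v\in S$. The query $(S,t_T)$ is admissible for the level-$L$ table. Evaluate (4) in each repetition, using hashing to remove duplicate identifiers. Return $n'$ times the median.

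Write $\theta=\theta(S,t_T)$. We claim that $K^{-L-1}\le2\theta$.

- If $L<L^*$, some $v\in S$ lies outside $Z_{L+1}(t_T)$, and the claim follows from (3).
- If $L=L^*$, then $K^{-L-1}\le1/n'\le\theta$ by (9) and Lemma 2.1.

By (7), the median is within $3\epsilon\theta/8$ of $\theta$ with probability at least $1-\delta/2$. Including the rounding error of Lemma 2.1, the relative error is at most

$$\frac{3\epsilon}8\Big(1+\frac\epsilon4\Big)+\frac\epsilon4\le\epsilon.$$

### 5.2 Building the Filters

A table at one level is accurate enough to calibrate the next level. We start from $Z_0$, which is always calibrated.

```
Algorithm 2: Calibrating the filters

for L = 0, ..., L*-1:
    build a fresh level-L table with parameters (1/3, ρ)
    for each time s and each x in Z_L(s):
        e(x,s) ← the table's estimate for the query ({x}, s)
    for each time s:
        Z_{L+1}(s) ← { x in Z_L(s) : e(x,s') ≤ K^{-L-1} for all s' ≤ s }
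```

The new filter satisfies (2) by construction. Suppose that $Z_0,\dots,Z_L$ are calibrated and that all estimates in round $L$ satisfy (7). Write $q=K^{-L-1}$.

If $x\in Z_{L+1}(s)$, then $\theta(x,s)-\frac13(\theta(x,s)+q)\le q$. Hence $\theta(x,s)\le2q$.

If $x\notin Z_{L+1}(s)$, there are two cases. When $x\notin Z_L(s)$, we already have $\theta(x,s)\ge K^{-L}/2\ge q/2$. Otherwise $e(x,s')>q$ for some $s'\le s$. Then $\theta(x,s')+\frac13(\theta(x,s')+q)>q$, so $\theta(x,s)\ge\theta(x,s')>q/2$.

Thus $Z_{L+1}$ is calibrated. Choose

$$\rho=\frac{\delta}{2n'N(H+1)(L^*+1)}.$$

By a union bound over all estimates, the filters are calibrated except with probability $\delta/(2n')$. Together with Section 5.1, a query fails with probability at most $\delta$.

It remains to add up the costs. In one repetition, all estimates for a node $x$ take $O(|X_x|+H)$ time, by bucketing its entries by time and taking prefix sums. The bounds (8) form geometric series in $L$. With $N=O(mJ^2)$ and (9), they sum to the bounds in the theorem. Uncalibrated filters increase the costs by a factor of $O(K^{L^*})=O(n')$. They occur with probability less than $1/n'$, so the expected bounds hold unconditionally. This proves Theorem 5.1. ∎

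### 5.3 Extensions

**Decay functions.** Let $\alpha\ge0$ be nonincreasing, with $\alpha(T)=0$ for $T>D$. The distance-based influence of [5] satisfies

$$\mathsf E\sum_v\alpha\big(d(S,v)\big)=\sum_{T=0}^D\big(\alpha(T)-\alpha(T+1)\big)\,\mathsf{Inf}_T(S).$$

The coefficients are nonnegative. So $D+1$ queries estimate this quantity with relative error $\epsilon$, with failure probability at most $(D+1)\delta$. The function $\alpha$ can be supplied at query time.

**Mixtures.** Suppose that a hidden variable first selects one of $\ell$ models, whose total size is $m$. Build the networks of Lemma 2.1 on separate copies of $V$, with a common value of $b$. Select one of their roots by the tree used there for scenarios, and make the top of this tree the new root. Represent each $v\in V$ by a new node with an edge to each of its copies. All times $t_T$ increase by $b+2$, and the conclusions of Lemma 2.1 still hold. Theorem 5.1 therefore holds for mixtures. Lists of arbitrarily correlated instances, as in [4], are the case in which every component is deterministic.

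**Continuous delays.** Let the edges $E$ have independent delays $w_e\in(0,\infty]$ whose distribution functions we can evaluate. Fix a deadline $T$. Assume one of the following, where $h$ is a positive integer:

1. Every delay is at least $T/h$.
2. $\Pr[w_e\le x]\le\lambda_ex$ for all $x\ge0$, the $\lambda_e$ entering any node sum to at most $\Lambda$, and $h\ge\max\{6\Lambda T,\log_2(n/\epsilon)\}$.

The second condition covers exponential delays, with or without a probability of failure.

**Corollary 5.2.** *Under either condition, the bounds of Theorem 5.1 hold with $D=O(h/\epsilon)$ and $m=O(n+D|E|)$, for an estimate that lies between $(1-2\epsilon)\mathsf{Inf}_T(S)$ and $(1+\epsilon)\mathsf{Inf}_{(1+\epsilon)T}(S)$.*

*Proof.* Round delays up to multiples of $\epsilon T/h$, and query the rounded model at deadline $(1+\epsilon)T$. Rounding shortens no path, which gives the upper bound. A path with at most $h$ edges and delay at most $T$ still meets the new deadline. Under the first condition, there are no other paths of delay at most $T$.

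Under the second condition, a fixed simple path with $h$ edges has delay at most $T$ with probability at most $(T^h/h!)\prod_e\lambda_e$. This follows by induction on the number of edges, integrating by parts. Summing over the paths that end at a given node gives at most $(\Lambda T)^h/h!\le2^{-h}\le\epsilon/n$. Any longer path of delay at most $T$ ends with such a path. Rounding therefore loses at most $\epsilon\le\epsilon\,\mathsf{Inf}_T(S)$ in expectation. The lower bound follows from $(1-\epsilon)^2\ge1-2\epsilon$. ∎

## 6 Conclusion

For subpolynomial deadlines, a relative-error influence oracle for a probabilistic model can be built in almost the time needed to read the model. Sampling whole instances cannot achieve this. Signed splitting does, because it spends its repetitions only on the rarely reached part of the network.

The overhead $\Gamma$ comes from starting a pair of searches at every time step of every level. Two questions remain open. The first is whether $\Gamma$ can be made polynomial in $D$ and $\log m$. The second is whether almost linear time is possible for arbitrary delay distributions when a cascade can take polynomially many hops before the deadline.
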